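\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\res}{\operatorname{res}}

\title{Robinson Stability of Stationary Point Set Maps under Total Perturbations without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huyen, Yao, and Yen gave sufficient conditions for the Robinson stability of the stationary point set map of a smooth program with one constraint, assuming the Mangasarian--Fromovitz constraint qualification (MFCQ). We ask whether this property needs a constraint qualification at all, and show that it does not. For programs with any number of inequalities and fewer equations than variables, we characterize the Robinson stability under total perturbations by a second-order condition on the Fritz John multipliers, and we compute its exact modulus. Under MFCQ, the property coincides with Kojima's strong stability. Without MFCQ, it can hold while Lagrange multipliers blow up and stationary points split or disappear. For equality constraints, it means that the objective and the constraints form a submersion or a fold.
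\end{abstract}

\section{Introduction}

A numerical method for a smooth program usually returns a point at which the first-order optimality condition holds only approximately. It is then important to know whether the distance to the stationary point set is bounded by a multiple of the residual, with one constant for all nearby problems. This uniform error bound is the Robinson stability of the stationary point set map.

Huyen, Yao, and Yen \cite{HYY1,HYY2} studied this map for a program with one inequality constraint under total perturbations. They obtained sufficient conditions for the Robinson stability, and they proposed extending them to several constraints. MFCQ is a standing assumption in their work. However, the Robinson stability does not ask stationary points to persist. It only asks that every point with a small residual be close to a stationary point. So the following question makes sense: \textit{can the error bound remain uniform where MFCQ fails and, if so, exactly when?}

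The present paper answers this question for general nonlinear programs. Theorem~\ref{main} gives a necessary and sufficient condition and a formula for the modulus. Both involve only the first and second derivatives at the reference point. Stationarity is defined by the Mordukhovich normal cone, as in \cite{HYY2}, and the perturbed feasible sets may be singular or have infinitely many components.

Apart from \cite{HYY2}, the closest earlier result is Kojima's characterization \cite{Kojima} of strongly stable stationary points under MFCQ. Our criterion is modeled on his and reduces to it under MFCQ. The results on strong regularity and the Aubin property of Karush--Kuhn--Tucker (KKT) systems \cite{Robinson,DR,MaSun} and on full stability \cite{BR1,BR2} assume or imply MFCQ. Gfrerer and Mordukhovich went beyond MFCQ for tilt stability with fixed constraints \cite{GM1} and for the Robinson stability of feasible set maps \cite{GM2}. Singular constraints were treated by Jongen, Jonker, and Twilt \cite{JJT1} in generic one-parameter families, by Poore and Tiahrt \cite{PT} through normalized Fritz John multipliers, and by Arutyunov and Izmailov \cite{AI} in a sensitivity theory for minimizers. We know of no earlier characterization of a uniform error bound for stationary points in the absence of a constraint qualification.

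Section 2 fixes the setting, and Section 3 establishes the criterion. Section 4 applies it to quadratic programming, including the trust-region subproblem with vanishing radius. Section 5 compares the Robinson stability with strong stability. Three lemmas are proved in Section 6, and Section 7 closes the paper.

\section{Preliminaries}

All norms are Euclidean norms or the induced operator norms. Open and closed balls are written $B(x,\rho)$ and $\bar B(x,\rho)$, and $d(x,\emptyset)=+\infty$. Let $H$ be a symmetric matrix and let $T$ be a linear subspace with orthogonal projector $P_T$. We write $H|_T$ for the operator $u\mapsto P_THu$ on $T$. Its \textit{index} is the number of its negative eigenvalues. If $T=\{0\}$, we regard $H|_T$ as positive definite, with determinant $1$ and with an inverse of norm $0$.

For a closed set $C\subset\R^n$ and $x\in C$, the Fr\'echet normal cone $\widehat N_C(x)$ is the polar of the contingent cone to $C$ at $x$. The Mordukhovich normal cone $N_C(x)$ consists of the limits of Fr\'echet normals at points of $C$ tending to $x$. It is empty for $x\notin C$. A vector $\xi$ is a \textit{proximal normal} at $x\in C$ if, for some $\tau>0$, one has $\xi^T(z-x)\le\tau\|z-x\|^2$ for all $z\in C$. The graph of $N_C$ is the closure of the set of such pairs $(x,\xi)$; see \cite[Chapter~6]{RW}.

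Let $f_0,\dots,f_m$ be $C^2$-functions on $\R^n\times\R^d$. Let $\bar J=\{1,\dots,m\}$ be the disjoint union of $E$ and $I$, where $|E|<n$. We study the problem
$$(P_w)\qquad {\rm Minimize}\ \ f_0(x,w)\quad {\rm subject\ to}\quad f_i(x,w)=0\ \ (i\in E),\quad f_i(x,w)\le0\ \ (i\in I).$$
Its feasible set is denoted by $C(w)$. The \textit{residual} and the \textit{stationary point set} are
$$\res(x,w)=d\big(0,\nabla_xf_0(x,w)+N_{C(w)}(x)\big),\qquad S(w)=\{x\mid \res(x,w)=0\}.$$
The set $S(w)$ is closed. At a feasible point satisfying MFCQ, the cone $N_{C(w)}(x)$ consists of the combinations of the active gradients with nonnegative coefficients for $i\in I$ \cite[Theorem~6.14]{RW}. At such a point, stationarity is the KKT condition. This applies in particular under the linear independence constraint qualification (LICQ).

Fix $\bar w$ and $\bar x\in C(\bar w)$. Following \cite{HYY2}, we say that $S$ has the \textit{Robinson stability} at $\omega_0=(\bar x,\bar w,0)$ if there are $r>0$, $\gamma>0$, and neighborhoods $U$ of $\bar x$ and $V$ of $\bar w$ such that
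\begin{equation}\label{RS}
d(x,S(w))\le r\,\res(x,w)\quad\text{for all }(x,w)\in U\times V\text{ with }\res(x,w)<\gamma.
\end{equation}
The infimum of such $r$ is the \textit{modulus}. In \cite{HYY2} one has $\bar x\in S(\bar w)$; we will not need this restriction. Since $\gamma$ can be decreased, the property is local. Hence we discard the inactive constraints and assume that $f_i(\bar x,\bar w)=0$ for all $i\in\bar J$.

The \textit{data} of $(P_w)$ at $\bar x$ are the values $f_i(\bar x,w)$ for $i\ge1$, together with the gradients $\nabla_xf_i(\bar x,w)$ and the symmetric matrices $\nabla^2_{xx}f_i(\bar x,w)$ for $i\ge0$. We call the perturbation \textit{total} if, as $w$ ranges over any neighborhood of $\bar w$, these data cover a neighborhood of the data of $(P_{\bar w})$. For instance, adding an arbitrary polynomial of degree at most two to each function of a given program yields a total perturbation.

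Put $a_i=\nabla_xf_i(\bar x,\bar w)$ and $H_i=\nabla^2_{xx}f_i(\bar x,\bar w)$. The set of normalized \textit{Fritz John multipliers} is
$$\M=\Big\{\mu\in\R^{1+m}\ \Big|\ \|\mu\|=1,\ \ \sum_{i=0}^m\mu_ia_i=0,\ \ \mu_i\ge0\text{ for }i\in I\cup\{0\}\Big\}.$$
For $\mu\in\R^{1+m}$ and $J\subset\bar J$, let
$$H(\mu)=\sum_{i=0}^m\mu_iH_i,\qquad J(\mu)=E\cup\{i\in I\mid\mu_i>0\},\qquad Z_J=\{u\mid a_i^Tu=0\text{ for }i\in J\cup\{0\}\}.$$
The dimension of the space of linear relations among $a_0,\dots,a_m$ is denoted by
$$\kappa=m+1-\operatorname{rank}\{a_0,\dots,a_m\}.$$

We will also use problems outside the family $(P_w)$. A \textit{program} is a tuple $g=(g_0,\dots,g_m)$ of $C^2$-functions on $\R^n$, with the same sets $E$ and $I$. Its feasible set is $C_g$. The program obtained by replacing $g_0(x)$ with $g_0(x)-v^Tx$ is denoted by $g[v]$. Let $x$ be a KKT point of $g$ satisfying LICQ, let $\lambda\in\R^m$ be its Lagrange multiplier, and put $J(\lambda)=E\cup\{i\in I\mid\lambda_i>0\}$. The \textit{reduced Hessians} at $x$ are the operators
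$$R_J=\Big(\nabla^2g_0(x)+\sum_{i=1}^m\lambda_i\nabla^2g_i(x)\Big)\Big|_{T_J},\qquad T_J=\{u\mid\nabla g_i(x)^Tu=0\text{ for }i\in J\},$$
where $J$ runs over the sets of active indices containing $J(\lambda)$.

\begin{Lemma}[see {\cite[Section 4]{Kojima}} and \cite{Robinson}]\label{local}
Suppose that LICQ holds at a KKT point $x$ of $g$ and that all the numbers $\det R_J$ have the same nonzero sign. Then $x$ has a neighborhood in which $g[v]$ has exactly one KKT point for every small $v$, and this point depends continuously on $v$.
\end{Lemma}

\section{The Robinson Stability without a Constraint Qualification}

Our criterion consists of two alternative conditions.
\begin{description}
\item[(R1)] $\kappa=1$ and, for every $\mu\in\M$, the operators $H(\mu)|_{Z_{J(\mu)}}$ and $H(\mu)|_{Z_{\bar J}}$ are nonsingular and have the same index.
\item[(R2)] $H(\mu)|_{Z_{J(\mu)}}$ is positive definite for every $\mu\in\M$ with $|J(\mu)|<n$.
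\end{description}

A more geometric form is convenient for the proofs. Call a triple $(\mu,J,T)$ \textit{admissible} if $\mu\in\M$, $J(\mu)\subset J\subset\bar J$, $|J|\le n$, and $T$ is a subspace of $Z_J$ of dimension $n-|J|$. Such subspaces exist, because $\mu$ is a relation among the $|J|+1$ vectors defining $Z_J$. They will appear as limits of the spaces $T_J$ of perturbed problems. Consider the following conditions.
\begin{description}
\item[(C1)] $H(\mu)|_T$ is nonsingular for every admissible triple $(\mu,J,T)$.
\item[(C2)] If $(\mu,J,T)$ and $(\mu,J\cup\{j\},T')$ are admissible, $j\notin J$, and $T'\subset T$, then $H(\mu)|_T$ and $H(\mu)|_{T'}$ have the same index.
\end{description}
The next lemma is proved in Sect.~\ref{app}.

\begin{Lemma}\label{algebra}
Conditions {\rm(C1)} and {\rm(C2)} both hold if and only if {\rm(R1)} or {\rm(R2)} holds.
\end{Lemma}

Under (C1), put
\begin{equation}\label{modulus}
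\bar r=\max\big\{\mu_0\,\|(H(\mu)|_T)^{-1}\|\ \big|\ (\mu,J,T)\text{ is admissible}\big\},
\end{equation}
with $\bar r=0$ if there is no admissible triple. The maximum is attained since, for each $J$, the admissible pairs $(\mu,T)$ form a compact set.

\medskip
We begin with necessity. Suppose that the perturbation is total and that \eqref{RS} holds; we may take $V$ compact. Fix an admissible triple $(\mu,J,T)$. Two situations will be treated together. In the first, $J'=J$. In the second, $J'=J\cup\{j\}$ and $T'$ are as in (C2).

Choose a unit vector $\mu'$ close to $\mu$, supported in $J\cup\{0\}$, with $\mu'_i>0$ for $i\in(J\cap I)\cup\{0\}$. The matrix $G$ with columns $a_i$, $i\in J\cup\{0\}$, maps $\R^{J\cup\{0\}}$ into $T^\perp$, and $G\mu=0$. Hence $G-G\mu'\mu'^T$ is close to $G$ and annihilates $\mu'$. The orthogonal complement of $\mu'$ in $\R^{J\cup\{0\}}$ has the same dimension $|J|$ as $T^\perp$. So a further small change makes the map an isomorphism between these two spaces. In this way we get vectors $a'_i$ close to $a_i$ such that
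$$\sum_{i\in J\cup\{0\}}\mu'_ia'_i=0,\qquad \{a'_i\mid i\in J\}\text{ is a basis of }T^\perp.$$
In the second situation, choose also $a'_j$ close to $a_j$, orthogonal to $T'$ but not to $T$. Leave the other gradients unchanged. Put $H'_i=H_i+\mu'_i(H(\mu)-H(\mu'))$ for all $i$, so that $\sum_i\mu'_iH'_i=H(\mu)$. Finally, assign the value $0$ to the constraints in $J'$ and a small negative value to the others.

We fix these modified data so close to the original ones that they lie in the interior of the set of data realized by $V$. Let $v\in\R^n$. For each small $t>0$, some $w_t\in V$ realizes the modified data with $a'_0-tv$ in place of $a'_0$. LICQ holds at $\bar x$ for $(P_{w_t})$, so $\res(\bar x,w_t)\le t\|v\|$. By \eqref{RS}, there is a point $\bar x+tu_t\in S(w_t)$ with $\|u_t\|\le r\|v\|$.

Taylor expansions at $\bar x$ are uniform in $w\in V$. So, for small $t$, only constraints from $J'$ can be active at $\bar x+tu_t$, and their gradients are linearly independent. The Lagrange multiplier $\lambda^t$ of this point tends to $\lambda:=(\mu'_i/\mu'_0)_{i\ge1}$. Therefore all the constraints in $J$ are active there. Subtracting $a'_0+\sum_i\lambda_ia'_i=0$ from the KKT equation and dividing by $t$ gives
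$$\frac1{\mu'_0}H(\mu)u_t+\sum_{i\in J'}\frac{\lambda^t_i-\lambda_i}{t}\,a'_i=v+o(1).$$
Passing to the limit along a subsequence, we find $u$ and $\eta$ with
\begin{equation}\label{linearized}
u\in T,\qquad\|u\|\le r\|v\|,\qquad\frac1{\mu'_0}H(\mu)u+\sum_{i\in J'}\eta_ia'_i=v.
\end{equation}
In the second situation we also have $a_j'^Tu\le0$ and, since $\lambda_j=0$, we have $\eta_j\ge0$.

In the first situation, \eqref{linearized} with arbitrary $v\in T$ shows that $H(\mu)|_T$ is nonsingular and that $\mu'_0\|(H(\mu)|_T)^{-1}\|\le r$. Letting $\mu'\to\mu$, we obtain (C1) and $\bar r\le r$.

In the second situation, (C1) provides $z\in T$ with $H(\mu)z\perp T'$ and $a_j'^Tz=-1$. Take $v=-a'_j$. The vector $u$ in \eqref{linearized} has the form $u'+sz$ with $u'\in T'$ and $s\ge0$. Multiplying the equation in \eqref{linearized} by $z^T$ yields
$$\frac{s}{\mu'_0}\,z^TH(\mu)z=1+\eta_j>0.$$
Thus $z^TH(\mu)z>0$, which gives (C2). We conclude that \textit{for a total perturbation, \eqref{RS} implies {\rm(C1)}, {\rm(C2)}, and $r\ge\bar r$.}

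\medskip
We now pass to sufficiency. Assume (C1) and (C2), and fix $r>\bar r$. The perturbation need not be total. The plan is to remove the residual by following a path of KKT points, and then to deal with the points where the constraints are singular.

Put $\bar g=(f_i(\cdot,\bar w))_{i=0}^m$ and $\Omega=\bar B(\bar x,4\delta)$. The number $\delta>0$ will be taken sufficiently small, depending only on $\bar g$ and $r$. Let $\|g\|_\Omega$ be the maximum of $|g_i|$, $\|\nabla g_i\|$, and $\|\nabla^2g_i\|$ over $\Omega$ and over all $i$. A program $g$ is called \textit{close} if $\|g-\bar g\|_\Omega\le2\delta$. It is called \textit{regular} if LICQ holds at every point of $C_g\cap\Omega$.

\begin{Lemma}\label{uniform}
There is $c>0$ such that the following holds for all small $\delta$. Let $g$ be close, let $\|v\|\le\delta$, and let $x\in\Omega$ be a KKT point of $g[v]$ satisfying LICQ, with multiplier $\lambda$. Then the reduced Hessians at $x$ are nonsingular, have a common index, and satisfy
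\begin{equation}\label{bound}
\|R_J^{-1}\|\le\min\Big\{r,\ \frac{c}{\|(1,\lambda)\|}\Big\}.
\end{equation}
Under {\rm(R2)}, they are positive definite.
\end{Lemma}

\noindent{\it Proof.} Otherwise, there are counterexamples $(g^k,v^k,x^k,\lambda^k)$ for $c=k$ and some $\delta_k\to0$. Along a subsequence, $J(\lambda^k)$ and the active index set are constant, the vectors $\mu^k=(1,\lambda^k)/\|(1,\lambda^k)\|$ tend to some $\mu\in\M$, and each space $T^k_J$ tends to a space $T^\infty_J$ of dimension $n-|J|$. By the KKT equation, $T^k_J$ is also orthogonal to $\nabla g^k_0(x^k)-v^k$. Hence the triples $(\mu,J,T^\infty_J)$ are admissible, and $T^\infty_{J\cup\{j\}}\subset T^\infty_J$. The eigenvalues of $\mu^k_0R^k_J$ converge to those of $H(\mu)|_{T^\infty_J}$. By (C1), (C2), and $\bar r<r$, the first assertion holds for large $k$. Under (R2), each $H(\mu)|_{T^\infty_J}$ is positive definite, so the second one holds too. This is a contradiction. $\hfill\Box$

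\medskip
When $\kappa=1$ and $m\ge1$, the second bound in \eqref{bound} keeps paths of KKT points away from the singularities of the constraints. Let $\sigma(x)$ be the $m$-th largest singular value of $G(x)=[\nabla g_1(x)\,\cdots\,\nabla g_m(x)]$, and let $2\beta>0$ be that of $[a_0\,\cdots\,a_m]$. At a KKT point $x$ of $g[v]$ with multiplier $\lambda$, one has
$$\big[\nabla g_0(x)-v\quad G(x)\big]=G(x)\,\big[-\lambda\quad{\rm Id}\big].$$
The last factor has norm $\|(1,\lambda)\|$. So, for small $\delta$, close $g$, $\|v\|\le\delta$, and $x\in\Omega$,
\begin{equation}\label{sigma}
\beta\le\sigma(x)\,\|(1,\lambda)\|.
\end{equation}
In particular, LICQ holds at every such KKT point.

Put $\gamma_0=\min\{\delta,\delta/r\}$.

\begin{Lemma}\label{arc}
Let $g$ be close, and assume that $g$ is regular or $\kappa=1$. Let $\|v\|\le\gamma_0$, and let $x\in\bar B(\bar x,2\delta)$ be a KKT point of $g[v]$. Then there is a path $y:[0,1]\to C_g$, Lipschitz with constant $r\|v\|$, such that $y(1)=x$ and each $y(s)$ is a KKT point of $g[sv]$ satisfying LICQ. Under {\rm(R2)}, the function $s\mapsto g_0(y(s))$ is nondecreasing.
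\end{Lemma}

\noindent{\it Proof.} By Lemmas \ref{local} and \ref{uniform}, a continuous path of such KKT points starts at $s=1$, and it extends uniquely past every point of $\operatorname{int}\Omega$ at which LICQ holds. Its multiplier $\lambda(s)$ is continuous.

Fix $s$. For $s'$ near $s$, the active index set $J$ at $y(s')$ contains $J(\lambda(s))$ and is contained in the active index set at $y(s)$. So $y(s')$ lies on the $C^1$-curve of critical points of $g_0(z)-s'v^Tz$ on $\{z\mid g_i(z)=0,\ i\in J\}$ that the implicit function theorem provides. The velocity of this curve at $s$ is $R_J^{-1}P_{T_J}v$. Hence the difference quotients of $y$ at $s$ approach the finite set of these vectors. By \eqref{bound}, $y$ is Lipschitz with constant $r\|v\|$, and it stays in $\bar B(\bar x,3\delta)$. Since $\nabla g_0(y(s))-sv\perp T_J$, for almost every $s$ there is $J$ with
$$\frac{d}{ds}\,g_0(y(s))=s\,v^TR_J^{-1}P_{T_J}v.$$
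Under (R2), this number is nonnegative.

It remains to show that a path defined on $(s_*,1]$, with $s_*\ge0$, extends to $s_*$. The limit $y(s_*)$ exists and is feasible. If LICQ holds there, then the multipliers converge and $y(s_*)$ is a KKT point. For regular $g$, LICQ is assumed. Otherwise $m\ge1$ and $\kappa=1$, and \eqref{bound} and \eqref{sigma} give $\|\dot y(s)\|\le c\beta^{-1}\|v\|\,\sigma(y(s))$ almost everywhere. The function $\sigma$ is Lipschitz on $\Omega$, and $\sigma(x)>0$. So Gronwall's inequality yields $\sigma(y(s_*))>0$, and LICQ holds at $y(s_*)$. $\hfill\Box$

\medskip
Under (R2), we will approximate a singular feasible set from outside by regular ones. A limit of KKT points of the approximations is a Fritz John point, but it need not be stationary in general. The first of the next two lemmas overcomes this difficulty. Both are proved in Sect.~\ref{app}.

\begin{Lemma}\label{well}
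Assume {\rm(R2)}. There is $\rho\in(0,\delta]$ with the following property. If $g$ is close and regular, and $y\in\bar B(\bar x,\delta)$ is a KKT point of $g$, then $y$ minimizes $g_0$ on every connected subset of $C_g\cap\bar B(y,\rho)$ containing $y$.
\end{Lemma}

\begin{Lemma}\label{approx}
Assume {\rm(R2)}, and let $\delta$ be small. If $\|g-\bar g\|_\Omega\le\delta$, then there are close regular programs $g^k$, all with the objective $g_0$, such that the sets $C_{g^k}\cap\Omega$ decrease and have the intersection $C_g\cap\Omega$.
\end{Lemma}

Let $V$ be a neighborhood of $\bar w$ on which $g:=(f_i(\cdot,w))_{i=0}^m$ satisfies $\|g-\bar g\|_\Omega\le\delta$. Put $U=B(\bar x,\delta/2)$. Put $\gamma=\min\{\gamma_0,\rho/(4r)\}$ if (R2) holds, and $\gamma=\gamma_0$ otherwise. To get \eqref{RS}, we fix $w\in V$ and prove that
\begin{equation}\label{goal}
\big[\,x\in U,\ \ \|v\|<\gamma,\ \ v-\nabla g_0(x)\in N_{C_g}(x)\,\big]\ \Longrightarrow\ d(x,S(w))\le r\|v\|.
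\end{equation}
By passing to limits, it suffices to consider the case where $v-\nabla g_0(x)$ is a proximal normal. Then, for large $\tau$, the point $x$ is the unique minimizer on $C_g\cap\Omega$ of
$$\varphi(z)=g_0(z)-v^Tz+\tau\|z-x\|^2.$$

\medskip
{\sc Case 1}: (R2) \textit{holds}. Take $g^k$ from Lemma \ref{approx}, and let $\Gamma_k$ be the connected component of $C_{g^k}\cap\bar B(x,\rho/2)$ containing $x$. These compact sets decrease, and their intersection lies in $C_g$. By LICQ, $C_{g^k}$ is locally connected at its points in $\Omega$. So $\Gamma_k$ is a neighborhood in $C_{g^k}$ of each of its points in $B(x,\rho/2)$.

Let $x^k$ minimize $\varphi$ on $\Gamma_k$. Every cluster point $z$ of $(x^k)$ lies in $C_g$ and satisfies $\varphi(z)\le\varphi(x)$. Hence $x^k\to x$. For large $k$, therefore, $x^k$ is a KKT point of $g^k[v^k]$, where $v^k=v-2\tau(x^k-x)\to v$. Lemma \ref{arc} joins $x^k$ to a KKT point $y^k$ of $g^k$ by a feasible path of length at most $r\|v^k\|<\rho/4$. Thus $y^k\in\Gamma_k\subset\bar B(y^k,\rho)$ for large $k$. By Lemma \ref{well}, $y^k$ minimizes $g_0$ on $\Gamma_k$.

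Along a subsequence, $y^k$ tends to a point $y\in\bigcap_k\Gamma_k$ with $\|y-x\|\le r\|v\|$. Let $z^k$ minimize $g_0(z)+\|z-y\|^2$ on $\Gamma_k\cap C_g$. Then
$$\|z^k-y\|^2\le g_0(y)-g_0(z^k)\le g_0(y)-g_0(y^k)\to0.$$
For large $k$, the set $\Gamma_k\cap C_g$ is a neighborhood of $z^k$ in $C_g$. Hence $-\nabla g_0(z^k)-2(z^k-y)\in\widehat N_{C_g}(z^k)$. In the limit we get $y\in S(w)$, which proves \eqref{goal}.

\medskip
{\sc Case 2}: (R2) \textit{fails}. By Lemma \ref{algebra}, (R1) holds. In particular, $\kappa=1$ and $\M$ has one or two elements. The minimizer $x$ of $\varphi$ has a Fritz John multiplier $\tilde\mu$ of norm one. If $\tilde\mu_0>0$, then $x$ is a KKT point of $g[v]$, and \eqref{goal} follows from Lemma \ref{arc}.

Suppose that $\tilde\mu_0=0$. By compactness, $\tilde\mu$ is arbitrarily close to some $\mu\in\M$ when $\delta$ is small. As $\M$ is finite, we may assume that $\mu_0=0$. The function $\psi=\sum_{i\ge1}\tilde\mu_ig_i$ satisfies $\psi(x)=0$ and $\nabla\psi(x)=0$, and $\nabla^2\psi(x)$ is close to $H(\mu)$.

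If $\mu_j>0$ for some $j\in I$, then $\M=\{\mu\}$. Since (R1) holds and (R2) fails, $H(\mu)|_{Z_{\bar J}}$ has a negative eigenvalue. If $\mu$ vanishes on $I$, then $\M=\{\mu,-\mu\}$. Applying (R1) to both elements gives $\dim Z_E=\dim Z_{\bar J}$, that is, $n-|E|=n-m$. So one of the following occurs:
\begin{description}
\item[\rm(a)] $\mu_j>0$ for some $j\in I$, and $H(\mu)|_{Z_{\bar J}}$ has a negative eigenvalue;
\item[\rm(b)] $I=\emptyset$ and $H(\mu)|_{Z_{\bar J}}$ is indefinite;
\item[\rm(c)] $I=\emptyset$ and $H(\mu)|_{Z_{\bar J}}$ is positive or negative definite.
\end{description}

We first exclude (a) and (b). In (b), choose $j\in E$ with $\mu_j\ne0$. In both situations the vectors $a_i$, $0\le i\le m$, $i\ne j$, are linearly independent. Hence the functions $\xi_0=\varphi-\varphi(x)$ and $\xi_i=g_i-g_i(x)$, $i\in\bar J\setminus\{j\}$, are part of a $C^2$ coordinate system around $x$. The tangent space at $x$ of the manifold $Y=\{\xi=0\}$ is close to $Z_{\bar J}$. By complementarity, $\psi=\tilde\mu_jg_j$ on $Y$. So, on $Y$ and in an arbitrarily small coordinate box around $x$, the function $g_j$ takes a negative value in (a), and values of both signs in (b). For small $\varepsilon>0$, the same is true on the slice of the box where $\xi_0=-\varepsilon$ and the other $\xi_i$ vanish. This slice is connected, so it contains a feasible point. At that point $\varphi<\varphi(x)$, a contradiction.

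In (c), the function $\psi$ vanishes on $C_g$. So every unit vector $u$ in the contingent cone to $C_g$ at $x$ satisfies
$$\nabla g_i(x)^Tu=0\quad(i\in\bar J),\qquad u^T\nabla^2\psi(x)u=0.$$
No unit vector $u\in Z_{\bar J}$ satisfies $u^TH(\mu)u=0$. By compactness, there is $\theta>0$, independent of small $\delta$, such that $|\nabla g_0(x)^Tu|\ge\theta$ for all unit contingent vectors $u$. On the other hand, $\nabla g_0(x)^Tu\ge v^Tu\ge-\delta$. For $\delta<\theta$ it follows that $\nabla g_0(x)^Tu>0$. Thus $-\nabla g_0(x)\in\widehat N_{C_g}(x)$ and $x\in S(w)$. This completes the proof of \eqref{goal}.

\medskip
Together with Lemma \ref{algebra}, the preceding arguments give our main result.

\begin{Theorem}\label{main}
Let $\bar x\in C(\bar w)$ and $|E|<n$. No constraint qualification is assumed.
\begin{description}
\item[\rm(a)] If {\rm(R1)} or {\rm(R2)} holds, then $S$ has the Robinson stability at $\omega_0$, with modulus at most the number $\bar r$ in \eqref{modulus}.
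\item[\rm(b)] If the perturbation is total, then $S$ has the Robinson stability at $\omega_0$ if and only if {\rm(R1)} or {\rm(R2)} holds. In this case the modulus equals $\bar r$.
\end{description}
\end{Theorem}

By \eqref{modulus}, if the criterion holds at a point without Lagrange multipliers, then the modulus is zero. Note also that (R2) implies (R1) when $\kappa=1$. Indeed, one then has $|J(\mu)|\le n$, and $Z_{J(\mu)}=\{0\}$ if $|J(\mu)|=n$.

Now let $I=\emptyset$. The map $\bar g:\R^n\to\R^{1+m}$ is a submersion at $\bar x$ if $\kappa=0$, and then (R2) holds trivially. It has a \textit{fold} at $\bar x$ if $\kappa=1$ and $H(\mu)$ is nonsingular on the kernel $Z_{\bar J}$ of its Jacobian, where $\mu$ spans the relations. This is exactly (R1). If $\kappa\ge2$, then some unit relation has $\mu_0=0$. So $\pm\mu\in\M$, and (R2) fails. We obtain a criterion in which the objective and the constraints play the same role.

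\begin{Corollary}
Suppose that $I=\emptyset$, $m<n$, and the perturbation is total. Then $S$ has the Robinson stability at $\omega_0$ if and only if $(f_0,\dots,f_m)(\cdot,\bar w)$ is a submersion at $\bar x$ or has a fold there.
\end{Corollary}

\begin{Remark}{\rm
Theorem \ref{main} remains true if $S(w)$ is replaced by the set of Fritz John points and $\res(x,w)$ by the KKT residual. For feasible $x$, the latter is the minimum of $\|\nabla_xf_0+\sum_i\lambda_i\nabla_xf_i\|$ over all $\lambda$ satisfying the sign and complementarity conditions; for infeasible $x$, it is $+\infty$. Indeed, the necessity proof uses only points where LICQ holds. For sufficiency, a feasible point violating MFCQ is itself a Fritz John point, the two residuals agree at all other points, and $S(w)$ consists of Fritz John points.}
\end{Remark}

\begin{Remark}{\rm
If $|E|\ge n$ is allowed, the data at $\bar x$ no longer decide the Robinson stability. Take $n=1$, $\bar x=0$, and the objective $x^4$. As the only constraint take either $x^3=0$ or $0=0$, and add arbitrary polynomials of degree at most two to both functions. The two reference problems have the same data. In the first family all feasible sets are finite, so every feasible point is stationary and \eqref{RS} holds. In the second, \eqref{RS} would give $|x|\le4r|x|^3$ near $0$.}
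\end{Remark}

\section{Applications to Quadratic Programming}

Consider the problem $(QP_w)$ of \cite[Section~4]{HYY2}, in which
$$f_0(x,w)=\tfrac12x^TDx+c^Tx,\qquad f_1(x,w)=\tfrac12x^TAx+b^Tx+\alpha,\qquad I=\{1\},\quad E=\emptyset.$$
The parameter is $w=(D,c,A,b,\alpha)$, with symmetric $D$ and $A$. This perturbation is total. Let $f_1(\bar x,\bar w)=0$, and put $p=\bar D\bar x+\bar c$ and $q=\bar A\bar x+\bar b$.

First, let $q\ne0$ and let $\bar x$ be stationary with multiplier $\lambda$. Then $\kappa=1$. For $\lambda>0$, (R1) says that $\bar D+\lambda\bar A$ is nonsingular on $q^\perp$. For $\lambda=0$, it says that $\bar D$ is nonsingular and $q^T\bar D^{-1}q>0$. These are the strong regularity conditions of \cite[Section~5]{HYY2}.

Next, let $q=0$, the case excluded in \cite{HYY2}. If $p\ne0$, then $\kappa=1$ and $\M=\{(0,1)\}$. Condition (R1) says that $\bar A$ is nonsingular on $p^\perp$, and then $\bar r=0$.

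Finally, let $p=q=0$. Then $\kappa=2$, the set $\M$ consists of all nonnegative unit vectors in $\R^2$, and every $Z_J$ equals $\R^n$. Condition (R2) concerns only $\mu=(1,0)$ if $n=1$, and all $\mu\in\M$ if $n\ge2$. When it holds, the maximum in \eqref{modulus} is attained at $\mu=(1,0)$ and $J=\emptyset$. This proves the next statement.

\begin{Theorem}\label{QP}
Suppose that $f_1(\bar x,\bar w)=0$ and $\bar A\bar x+\bar b=0$.
\begin{description}
\item[\rm(a)] If $p\ne0$, then $S$ has the Robinson stability at $\omega_0$ if and only if
$$\det\begin{pmatrix}\bar A&p\\ p^T&0\end{pmatrix}\ne0.$$
The modulus is then zero.
\item[\rm(b)] If $p=0$, then $S$ has the Robinson stability at $\omega_0$ if and only if $\bar D$ is positive definite and, when $n\ge2$, so is $\bar A$. The modulus is then $\|\bar D^{-1}\|$.
\end{description}
\end{Theorem}

The matrix in (a) is the counterpart of the stability matrix of \cite{HYY2}, with the gradient of the objective in place of the gradient of the constraint.

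\begin{Example}{\rm
Take $\bar A={\rm Id}$, $\bar b=0$, and $\bar\alpha=0$. This is the trust-region subproblem with radius zero, and $S(\bar w)=C(\bar w)=\{0\}$. Arbitrarily small perturbations make the problem infeasible. Nevertheless, by Theorem \ref{QP}, the Robinson stability holds exactly when $\bar c\ne0$ or $\bar D$ is positive definite.}
\end{Example}

The next example has two quadratic constraints. It shows the role of the restriction $|J(\mu)|<n$ in (R2).

\begin{Example}{\rm
Let $n\ge2$ and $\theta\in\R$. Consider a total perturbation of the problem
$${\rm Minimize}\ \ x_n\quad{\rm subject\ to}\quad\tfrac12\|x\|^2-x_n\le0,\quad\tfrac\theta2\|x\|^2+x_n\le0.$$
Its global solution is $\bar x=0$, where MFCQ fails and the Lagrange multipliers form an unbounded set. Here $\kappa=2$. The set $\M$ consists of the nonnegative unit vectors with $\mu_1=\mu_0+\mu_2$, and
$$H(\mu)=\big(\mu_0+(1+\theta)\mu_2\big)\,{\rm Id}.$$
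For $n\ge3$, the Robinson stability holds if and only if $\theta>-1$. For $n=2$, only the multiplier with $\mu_2=0$ enters (R2), so the property holds for every $\theta$. Whenever it holds, the modulus is $1$.}
\end{Example}

\section{Comparison with Strong Stability}

A KKT point $\bar x$ of $\bar g$ is \textit{strongly stable} in the sense of Kojima \cite{Kojima} if, in a fixed small ball around $\bar x$, every program sufficiently $C^2$-close to $\bar g$ has exactly one KKT point, and this point tends to $\bar x$ as the program tends to $\bar g$.

Suppose that $\bar x\in S(\bar w)$ and that MFCQ holds at $\bar x$. The Lagrange multipliers then form a nonempty polytope $\Lambda$, and $\M$ consists of the normalized vectors $(1,\lambda)$ with $\lambda\in\Lambda$. For $J\supset J(\lambda)$, the equation $a_0^Tu=0$ in the definition of $Z_J$ is redundant. Kojima's characterization \cite[Corollary~4.3 and Theorem~7.2]{Kojima} distinguishes two cases.

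\medskip
{\sc Case 1}: \textit{LICQ holds}. Then $\bar x$ is strongly stable if and only if all the numbers $\det R_J$ have the same nonzero sign. Restricting a quadratic form to a hyperplane lowers its index by at most one. So this condition says that the operators $R_J$ are nonsingular and have a common index, which is (C1) together with (C2).

\medskip
{\sc Case 2}: \textit{LICQ fails}. Then $\bar x$ is strongly stable if and only if $H(1,\lambda)$ is positive definite on $Z_{J(\lambda)}$ for every $\lambda\in\Lambda$. Since $\kappa\ge2$, we must compare this condition with (R2), which it clearly implies. Conversely, assume (R2). At a vertex $\lambda'$ of $\Lambda$, the vectors $a_i$, $i\in J(\lambda')$, are linearly independent. So either $|J(\lambda')|<n$ or $Z_{J(\lambda')}=\{0\}$, and Kojima's condition holds at $\lambda'$. Any $\lambda\in\Lambda$ is a convex combination, with positive weights, of vertices $\lambda'$. These satisfy $J(\lambda')\subset J(\lambda)$, hence $Z_{J(\lambda)}\subset Z_{J(\lambda')}$. Thus the condition holds at $\lambda$ too.

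\medskip
In view of Theorem \ref{main}, we have proved the following.

\begin{Proposition}
Suppose that $\bar x\in S(\bar w)$, MFCQ holds at $\bar x$, and the perturbation is total. Then $S$ has the Robinson stability at $\omega_0$ if and only if $\bar x$ is strongly stable.
\end{Proposition}

Without MFCQ, the Robinson stability implies neither local uniqueness nor the Lipschitz-like property, even at a unique global minimizer.

\begin{Example}{\rm
Let $k\ge1$, and let $\pi_w$ be the monic polynomial of degree $2k+1$ whose lower coefficients form the vector $w$. Consider the problem
$${\rm Minimize}\ \ -x_2\quad{\rm subject\ to}\quad x_1^2+\pi_w(x_2)\le0.$$
For $\bar w=0$, its unique solution is $\bar x=0$. We have $\kappa=1$, $\M=\{(0,1)\}$, and $Z_{\bar J}=\R\times\{0\}$, so (R1) holds. Hence $S$ has the Robinson stability with modulus zero, and this remains true in any larger family of perturbations. If $\pi_w$ has $2k+1$ simple real roots near $0$, then $S(w)$ consists of the $k+1$ points $(0,t)$ with $\pi_w(t)=0$ and $\pi_w'(t)>0$. If $\pi_w(t)=t^{2k+1}-\varepsilon$ with $\varepsilon>0$, then $S(w)=\{(0,\varepsilon^{1/(2k+1)})\}$, and the Lagrange multiplier tends to infinity as $\varepsilon\to0$.}
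\end{Example}

\section{Appendices}\label{app}

\noindent{\it Proof of Lemma \ref{algebra}.} Under (R2), $H(\mu)|_T$ is positive definite for every admissible triple, because $T\ne\{0\}$ implies $|J(\mu)|\le|J|<n$, and $T\subset Z_{J(\mu)}$. So (C1) and (C2) hold.

If $\kappa=1$, then $m\le n$, and $\dim Z_J=n-|J|$ whenever $\mu\in\M$ and $J\supset J(\mu)$. Hence $T=Z_J$ in every admissible triple. Assume (R1), and let $W$ be the $H(\mu)$-orthogonal complement of $Z_{\bar J}$ in $Z_{J(\mu)}$. By (R1), $H(\mu)$ is positive definite on $W$. Since $Z_J=Z_{\bar J}\oplus(Z_J\cap W)$, conditions (C1) and (C2) follow.

Conversely, assume (C1) and (C2). For fixed $\mu$ and $J$, the admissible spaces $T$ form a connected Grassmannian. So, by (C1), the index of $H(\mu)|_T$ does not depend on $T$. If $j\in J\setminus J(\mu)$, then $T$ can be enlarged to a space admissible for $J\setminus\{j\}$. So, by (C2), the index does not depend on $J$ either. Denote it by $\nu(\mu)$.

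For $\kappa=1$, this gives (R1). For $\kappa=0$, the set $\M$ is empty and (R2) holds. Let $\kappa\ge2$, and let $\mu\in\M$ satisfy $|J(\mu)|<n$. Every vector of $Z_{J(\mu)}$ lies in a space admissible for $J(\mu)$. Thus (R2) will follow once we show that $\nu(\mu)=0$. If $m\ge n$, we can take $|J|=n$ and $T=\{0\}$, and we are done.

Let $m<n$. Then $\dim Z_{\bar J}\ge n-m+1$. We claim that $H(\mu')$ is definite on $Z_{\bar J}$ for every $\mu'\in\M$. Otherwise, $u^TH(\mu')u=0$ for some nonzero $u\in Z_{\bar J}$. The space $\{z\in Z_{\bar J}\mid z^TH(\mu')u=0\}$ contains $u$ and has dimension at least $n-m$. So it has a subspace $T\ni u$ of dimension $n-m$. Then $H(\mu')|_T$ is singular, contrary to (C1).

It remains to exclude that $H(\mu)$ is negative definite on $Z_{\bar J}$. In that event, $H(\mu')$ is negative definite there for all $\mu'$ on any arc in $\M$ starting at $\mu$. Take a two-dimensional space of relations containing $\mu$. Its unit circle contains a closed half-circle through $\mu$ on which the zeroth coordinate is nonnegative. The endpoints are opposite vectors, so this half-circle cannot lie in $\M$. Moving along it from $\mu$, we therefore reach, within $\M$, a point $\mu'$ with $\mu'_j=0$ for some $j\in I$. Choose $T'\subset T\subset Z_{\bar J}$ of dimensions $n-m$ and $n-m+1$. The triples $(\mu',\bar J\setminus\{j\},T)$ and $(\mu',\bar J,T')$ are admissible and have different indices. This contradicts (C2). $\hfill\Box$

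\medskip
\noindent{\it Proof of Lemma \ref{well}.} The argument is a quantitative local version of the deformation principle of Morse theory for constrained problems; cf.\ \cite{JJT2}. Choose $t_0>0$ with
$$2\sqrt{t_0}\le\gamma_0,\qquad(1+2r)\sqrt{t_0}<\delta.$$
Choose $\rho\in(0,\delta]$ such that $\rho\|\nabla g_0\|\le t_0$ on $\Omega$ for all close programs $g$.

Let $g$ and $y$ be as in the statement, and put $h=g_0-g_0(y)$. By LICQ, near each of its points in $\Omega$ the set $C_g$ is diffeomorphic to a convex polyhedral cone. By Lemma \ref{uniform}, every KKT point in $\Omega$ satisfies the second-order sufficient condition, so it is a strict local minimizer. The KKT points in $\bar B(y,\delta)$ form a closed set by LICQ, and they are isolated by Lemma \ref{local}. Hence there are finitely many of them.

For $t\ge0$, let $\Gamma_t$ be the component containing $y$ of the compact set
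$$L_t=\{z\in C_g\cap\bar B(y,\delta)\mid h(z)\le t\}.$$
Call $t$ \textit{good} if $\Gamma_t\subset B(y,\delta)$ and $y$ is the only KKT point in $\Gamma_t$. We have $\Gamma_0=\{y\}$. Moreover, $\bigcap_{s>t}\Gamma_s=\Gamma_t$, because a nested intersection of compact connected sets is connected. By compactness, the good values form an interval $[0,t_*)$ with $0<t_*\le\infty$.

If $t$ is good, then $\Gamma_t$ is a neighborhood in $C_g$ of each of its points with $h<t$. It follows that $h\ge0$ on $\Gamma_t$, since otherwise a minimizer of $h$ on $\Gamma_t$ would be a second KKT point. Every connected subset of $C_g\cap\bar B(y,\rho)$ containing $y$ lies in $\Gamma_{t_0}$. So it suffices to prove that $t_*>t_0$.

Suppose that $t_*\le t_0$, and put
$$\Gamma=\bigcup_{t<t_*}\Gamma_t,\qquad O=\{z\in C_g\cap B(y,\delta)\mid h(z)<t_*\}.$$
Each point of $O$ has a connected neighborhood in $O$ that is contained in some $L_t$ with $t<t_*$. Hence $\Gamma$ is open and closed in $O$.

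Let $z\in\Gamma$, and choose a good $t>h(z)$ with $z\in\Gamma_t$. Let $z'$ minimize $h+\|\cdot-z\|^2$ on $\Gamma_t$. Then $h(z')+\|z'-z\|^2<t$. So $z'$ is a KKT point of $g[v]$ for $v=2(z-z')$, and $\|v\|\le2\sqrt{t_0}$. Lemma \ref{arc} gives a path from $z'$ to a KKT point of $g$ along which $h<t$. As $\Gamma_t$ does not meet the boundary of $B(y,\delta)$, this path stays in $\Gamma_t$, and hence it ends at $y$. Consequently $\|z-y\|\le(1+2r)\sqrt{t_0}$. Thus the closure $\overline\Gamma$ lies in $B(y,\delta)$.

Now let $z\in\overline\Gamma\setminus\Gamma$. Then $h(z)=t_*$. So $z$ is not a local minimizer, and therefore not a KKT point. Use local coordinates in which $z=0$ and $C_g$ is a convex cone $Q$. There is $e\in Q$ with $\nabla h(0)^Te<0$. Choose first $\varepsilon>0$ and then $\eta>0$ so small that the following hold:
\begin{itemize}
\item the segments $\zeta+[0,\varepsilon]e$ with $\|\zeta\|<\eta$ stay in the chart and in $B(y,\delta)$, and $h$ strictly decreases along them;
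\item the convex set $Q'=\varepsilon e+(Q\cap B(0,\eta))$ lies in $O$.
\end{itemize}
For each $\zeta\in L_{t_*}$ with $\|\zeta\|<\eta$, the segment $\zeta+(0,\varepsilon]e$ lies in $O$ and meets $Q'$. Some such $\zeta$ belongs to $\Gamma$, so $Q'\subset\Gamma$. Hence all these segments lie in $\Gamma$, and all such $\zeta$ lie in $\overline\Gamma$.

We have shown that the connected set $\overline\Gamma$ is open and closed in $L_{t_*}$. So it equals $\Gamma_{t_*}$. It lies in $B(y,\delta)$ and contains no KKT point other than $y$. Thus $t_*$ is good, a contradiction. $\hfill\Box$

\medskip
\noindent{\it Proof of Lemma \ref{approx}.} The vectors $a_i$, $i\in E$, are linearly independent. Otherwise, some $\mu$ supported in $E$ would satisfy $\pm\mu\in\M$. Since $|E|<n$ and $Z_E\ne\{0\}$, this would contradict (R2). So, for small $\delta$, the equality constraints of $g$ define a $C^2$-manifold $X$ of dimension $n-|E|$ in a neighborhood of $\Omega$, and their gradients are independent on $X$.

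For $i\in I$, add to $g_i$ an affine function $\ell_i(z)=b_i^Tz+\beta_i$, and put $b_i=0$ for $i\in E$. Suppose that the new program violates LICQ at a feasible point $z\in X$, and let $I_0$ be the set of active inequalities there. Then, for some $j\in I_0$ and some numbers $\theta_i$,
$$b_j=-\nabla g_j(z)+\sum_{i\in(E\cup I_0)\setminus\{j\}}\theta_i\big(\nabla g_i(z)+b_i\big),\qquad\beta_i=-g_i(z)-b_i^Tz\quad(i\in I_0).$$
These formulas express $n+|I_0|$ of the coefficients as $C^1$-functions of the remaining coefficients and of $(z,\theta)$. The pair $(z,\theta)$ ranges over a manifold of dimension $n+|I_0|-1$. There are finitely many choices of $I_0$ and $j$. Hence the new program is regular for all coefficients outside a set of measure zero.

The tuples $(\ell_i)_{i\in I}$ with $-2^{1-k}<\ell_i<-2^{-k}$ on $\Omega$ form a nonempty open set. Choose one that gives a regular program $g^k$. The sets $C_{g^k}\cap\Omega$ decrease to $C_g\cap\Omega$, and $\|g^k-g\|_\Omega\to0$. After finitely many terms are dropped, all the programs $g^k$ are close. $\hfill\Box$

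\section{Conclusions}

Under total perturbations, the Robinson stability of the stationary point set map is decided by the first and second derivatives at the reference point, whether or not a constraint qualification holds. It agrees with strong stability under MFCQ. Beyond MFCQ, it is governed by all the Fritz John multipliers, while only those with a positive zeroth component contribute to its modulus.

Our proofs use the finitely many reduced Hessians of a nonlinear program. We do not know the corresponding criterion for second-order cone or semidefinite constraints that violate Robinson's constraint qualification.

\end{document}
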